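# Minimum Sparsity of Packetized Predictive Control for Fast-Sampled Plants via Pulse-Position Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study packetized predictive control of an unstable single-input linear plant over a channel with bounded dropouts. The actuator only applies the entries of the last packet received, and the nonzero entries come from one fixed set of $q$ values. We ask how many nonzero entries a packet needs to keep the state bounded under bounded disturbances, starting from a suitably placed ball.

Consider a fixed reachable continuous-time plant whose unstable poles sum to $H>0$, sampled with period $h\to0$. For packets covering $T$ seconds, we prove that the minimum is $(1+o(1))HT/\ln(q/h)+O(1)$, uniformly in $T$ and $q$. This holds for all $q\ge3$, and for all $q\ge1$ if no pole lies on the imaginary axis. Location bits are thus worth as much as value bits, and long packets approach the data-rate limit without any decoder dynamics.

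For $q=1$ we also obtain the law with absolute constants, independent of the plant order, when the discrete-time eigenvalues outside the open unit disc are real, exceed one, and have product close to one. Finally, for unit pulses on a perfect link and plants without imaginary poles, we find the minimum pulse rate under small disturbances to first order.

## 1 Introduction

In a networked control system, commands reach the actuator over a link that loses packets and carries few bits. Packetized predictive control (PPC) copes with losses by sending a block of future inputs at every instant, at the price of longer packets; see, e.g., [3]. Nagahara, Quevedo and Østergaard [1] proposed to shorten the packets by making them sparse. The nonzero values are coded by a memoryless scalar quantizer and sent with their locations, so the actuator stays simple. They observed a bit-rate reduction of about one half in simulation. Their follow-up [2] lists analytical sparsity bounds as future work.

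The purpose of the present work is to determine how sparse such packets can be. A packet of length $N$ with $s$ nonzero entries from $q$ values has at most $(eNq/s)^s$ possible forms. The data-rate argument [4] requires at least $M^N$ forms, where $M$ is the product of the moduli of the unstable eigenvalues. It is not evident that this count can be met, since the actuator cannot reinterpret a location as a number. Moving a pulse changes its effect on every mode at once, and does so nonlinearly.

We show that under fast sampling the count is attained to first order, however the bits are divided between values and locations. If no pole is imaginary, a single amplitude suffices, so that packets carry locations only. The controller maintains a nearly periodic plan of future pulses. Each rounding error is cancelled exactly by adjusting later pulses, and no combinatorial search is needed.

The closest earlier result known to us is that of Pearson, Hespanha and Liberzon [5]. They characterize stabilizability when only a given fraction of the transmitted symbols may differ from a free symbol. The information carried by event times is also exploited in [6, 7]. In these works a decoder at the plant reconstructs the state and computes real-valued inputs, whereas here the symbols are the inputs.

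Memoryless finite-alphabet control goes back to Wong and Brockett [8]. A theorem of Hare and Sidorov [9] implies that inputs $\pm1$ keep an open set of states of an undisturbed, reachable, antistable plant of order $n$ bounded if $M\le2^{1/n}$. Applied to a subsampled plant, such results give pulse rates that do not decrease with $h$. Fixed-amplitude spikes are also used in neuromorphic control [10]. Our construction borrows error feedback from sigma-delta modulation [11], and small corrections around a periodic orbit from [12].

The paper is organized as follows. Section 2 describes the architecture. Section 3 states the sparsity theorems and proves their lower bounds. Section 4 gives the design, and Section 5 proves its stability. Section 6 removes the dependence on plant order for real unstable poles. Section 7 treats bit-rates and disturbances, and Section 8 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\mathbf u\|_0$ for the number of nonzero entries, and $a_+=\max(a,0)$. The letters $C,c$ denote positive constants that depend only on the continuous-time plant.

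## 2 Packetized Predictive Control with a Finite Alphabet

Consider the single-input plant
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad x(k)\in\mathbb R^n. \tag{1}$$
Put $M=\prod_\lambda\max(1,|\lambda|)$, the product running over the eigenvalues of $A$ with multiplicity. Our main case is a reachable continuous-time pair $(F,G)$ sampled with a zero-order hold:
$$A=e^{hF},\qquad B=\int_0^h e^{tF}G\,dt. \tag{2}$$
Then $\ln M=Hh$, where $H=\sum_\mu(\operatorname{Re}\mu)_+$ is summed over the eigenvalues of $F$.

At time $k$ the controller sends a packet $\mathbf u(x(k))\in\mathbb R^N$. A received packet overwrites the actuator's buffer. Its entries are applied in order until the next packet arrives. There are no acknowledgments.

**Assumption 2.1 (Packet dropouts).** The packet sent at time $0$ arrives, and at most $N-1$ consecutive packets are lost.

**Definition 2.2.** The triple $(N,s,q)$ is *feasible* if there exist

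- a set $\mathcal U$ of at most $q$ nonzero reals,
- a point $\bar x$, and
- a law $\mathbf u:\mathbb R^n\to(\mathcal U\cup\{0\})^N$ with $\|\mathbf u(x)\|_0\le s$,

such that the state is bounded uniformly over time, over $\|x(0)-\bar x\|\le1$, over $\|v(k)\|\le1$, and over all dropouts satisfying Assumption 2.1. The least feasible $s$ is denoted by $s^*(N,q)$.

The unit bounds are a normalization, since $\mathcal U$ may be scaled. The centre $\bar x$ is needed when $q=1$, because a one-sided input cannot hold a real unstable mode from both sides of the origin. Remark 4.2 treats $\bar x=0$.

## 3 Minimum Sparsity of Control Packets

**Theorem 3.1 (Sparsity law).** Let $(F,G)$ be reachable with $H>0$. Put $\chi=1$ if $F$ has an eigenvalue on the imaginary axis, and $\chi=0$ otherwise. There are $h_0,C>0$, depending only on $(F,G)$, such that for the plant (2) and all $h\le h_0$, $N\ge1$ and $q\ge1+2\chi$,
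$$\left\lceil\frac{HT}{\Lambda+C\ln\Lambda}\right\rceil\le s^*(N,q)\le\left\lceil\frac{HT}{\Lambda-C\ln\Lambda}\right\rceil+\chi,$$
where $T=Nh$ and $\Lambda=\ln(q/h)$.

For real unstable poles and a single amplitude, the constants do not depend on the plant at all.

**Theorem 3.2 (Order-independent law).** Let $(A,B)$ be reachable, of any order. Suppose that every eigenvalue of $A$ either lies in the open unit disc or is real and greater than $1$. Suppose also that $0<\varepsilon:=\ln M\le e^{-10}$, and put $\Lambda=\ln(1/\varepsilon)$. Then for all $N\ge1$,
$$\left\lceil\frac{N\varepsilon}{\Lambda+\ln\Lambda+2}\right\rceil\le s^*(N,1)\le\left\lceil\frac{N\varepsilon}{\Lambda-\ln\Lambda-6}\right\rceil .$$

The lower bounds follow from the usual volume argument [4]. They remain valid for controllers with memory and acknowledgments.

**Lemma 3.3.** Any scheme that achieves the boundedness in Definition 2.2 uses at least $M^N$ different packets.

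*Proof.* Suppose it uses $Q$ packets. Take $v=0$, and deliver packets only at multiples of $N$. At most $Q^t$ input sequences occur before time $tN$.

Let $x(0)-\bar x$ range over the unit ball of the unstable subspace. Two initial states with the same input sequence differ by a vector that $A^{tN}$ maps into a fixed ball. These vectors form a set of volume $O(M^{-tN})$ in that subspace. Hence $Q^tM^{-tN}$ is bounded away from zero, and $Q\ge M^N$. ∎

*Proof of the lower bounds.* For $1\le s\le N$, the number of packets is at most
$$\sum_{j\le s}\binom Nj q^j\le(eNq/s)^s. \tag{3}$$
Put $y=(N/s)\ln M$. In Theorem 3.1, Lemma 3.3 gives $y\le\Lambda+\ln(ey/H)$, and hence $y\le\Lambda+C\ln\Lambda$. In Theorem 3.2 it gives $y\le\Lambda+1+\ln y$. Since $\Lambda\ge10$, this forces $y\le\Lambda+\ln\Lambda+2$. ∎

By the same lemma, packets confined to $s$ fixed locations need $s\ge HT/\ln(q+1)$. For fixed $q$, state-dependent locations therefore save an unbounded factor as $h\to0$ and $T\to\infty$.

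## 4 Design of Sparse Control Packets

Strictly stable modes stay bounded under bounded inputs. We delete them, so that $A$ is invertible.

### 4.1 Removing the channel

**Lemma 4.1.** Suppose that a causal controller on a perfect link has the following properties whenever $\|x(0)-\bar z\|\le\delta$ and $\|v(k)\|\le\delta$, for some $\bar z$ and $\delta>0$:

- the state is uniformly bounded;
- the nonzero inputs lie in a fixed set of at most $q$ values;
- any $N$ consecutive inputs include at most $s$ nonzero ones.

Then $(N,s,q)$ is feasible.

*Proof.* Set $u(0)=\dots=u(N-1)=0$. The prediction
$$z(k)=A^Nx(k)+\sum_{i=0}^{N-1}A^{N-1-i}Bu(k+i)$$
satisfies $z(k+1)=Az(k)+Bu(k+N)+A^Nv(k)$. Run the given controller on $z$, so that $u(k+N)$ is fixed at time $k$.

If $x(0)-A^{-N}\bar z$ and $v$ are small enough, then $z$ is bounded. So is $x$, because $x(k+N)-z(k)$ depends only on $N$ disturbance values. Scaling all signals makes the tolerated radii equal to $1$.

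Let $X$ be the bounded set of states that occur in these runs. For each $x\in X$, choose a run and a time $k$ with $x(k)=x$. Define $\mathbf u(x)=(u(k),\dots,u(k+N-1))$ from that run, and put $\mathbf u=0$ outside $X$.

These $N$ inputs do not depend on $v(k),v(k+1),\dots$. Applying any initial segment of them from $x$, under any admissible disturbance, therefore reaches a state of another run. Thus the PPC loop never leaves $X$. ∎

**Remark 4.2.** One can take $\bar x=0$ after increasing $s$ and $q$ by $n$. It suffices to precede the controller of Lemma 4.1 by $n$ fixed inputs that steer $0$ to $\bar z$, and to reduce $\delta$.

### 4.2 One pulse per slot

For the plant (2), put $\Gamma=h^{-1}\int_0^he^{-tF}dt=I+O(h)$. Replacing $x,u,v$ by $\Gamma^{-1}x,\,hu,\,\Gamma^{-1}v$ gives
$$x(k+1)=e^{hF}\bigl(x(k)+Gu(k)\bigr)+v(k). \tag{4}$$
Until Section 5.3 we assume that the eigenvalues of $F$ have real parts $a_1\ge\dots\ge a_n>0$. Write $S_j=a_1+\dots+a_j$, so that $S_0=0$ and $S_n=H$.

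Divide time into slots of length $L=\ell h$, with $\ell$ an integer, and fix an offset $t_*\in h\mathbb Z$. Slot $p$ contains one pulse, of amplitude $1+\beta_p$, at time $pL+t_*+\tau_p$. Put
$$\theta_p=(\beta_p,\tau_p),\qquad Z=e^{LF},\qquad \varphi(\beta,\tau)=(1+\beta)e^{-\tau F}G-G.$$
The deviation from the periodic orbit with $\theta_p\equiv0$ is
$$\xi_p=e^{t_*F}x(p\ell)+\sum_{j\ge0}Z^{-j}G.$$
By (4),
$$\xi_{p+1}=Z\bigl(\xi_p+\varphi(\theta_p)+w_p\bigr),\qquad w_p=e^{t_*F}\sum_{j=0}^{\ell-1}e^{-(j+1)hF}v(p\ell+j). \tag{5}$$

The controller keeps tentative parameters for future pulses, all initially zero. At the start of every slot $p\ge1$ they will satisfy
$$\xi_p+\sum_{j\ge0}Z^{-j}\varphi(\theta_{p+j})=0. \tag{6}$$
If the parameters stay bounded, then (6) shows that the state stays bounded.

For $0\le m\le n$, an *exchange of type $m$* in slot $p$ alters only the $n$ numbers
$$\beta_{p+1},\dots,\beta_{p+m},\ \tau_{p+m+1},\dots,\tau_{p+n}.$$
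It *cancels* a vector $e$ if it changes $\sum_{j\ge1}Z^{-j}\varphi(\theta_{p+j})$ by $-e$.

**Algorithm 1.** Fix a step $\Delta$ and one of three modes: *location* ($m=0$), *value* ($m=n$), or *mixed* ($0\le m<n$). In slot $p$:

1. Round $\tau_p$ to $h\mathbb Z$ in location mode. In the other modes, round $\beta_p$ to $\Delta\mathbb Z$. Apply pulse $p$.
2. At the end of the slot, compute $w=Z^{-1}\xi_{p+1}+\sum_{j\ge1}Z^{-j}\varphi(\theta_{p+j})$. Cancel it by an exchange of type $m$.
3. In mixed mode only, round $\tau_{p+m+1}$ to $h\mathbb Z$. Cancel the resulting change of the sum by an exchange of type $m+1$.

Step 2 establishes (6) for slot $p+1$, and step 3 preserves it. A rounded time is never altered again, so every applied pulse lies on the sampling grid.

## 5 Stability Analysis

We show that the exchanges exist and remain small even when $e^{HL}$ is almost as large as $q/h$.

### 5.1 Existence of exchanges

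Put $b=\sum_i i\,a_i$ and
$$J_m(L)=\bigl[Z^{-1}G,\dots,Z^{-m}G,\ -Z^{-m-1}FG,\dots,-Z^{-n}FG\bigr].$$
This is the Jacobian of an exchange of type $m$ at zero parameters. Let $\Omega$ be the finite set of reals $\omega\neq0$ for which $\mathrm i\omega$ is a difference of two imaginary-axis eigenvalues of the original plant.

**Lemma 5.1.**

(a) For $L\ge1$, integers $0\le k_1\le\dots\le k_n\le n$ and vectors $g_i$,
$$\bigl|\det[Z^{-k_1}g_1,\dots,Z^{-k_n}g_n]\bigr|\le CL^{n^2}e^{-L\sum_i a_ik_i}\prod_i\|g_i\|.$$

(b) There are $h_1,\nu_0>0$ and $L_0\ge2$ with the following property. For $h\le h_1$ and $y\ge L_0$, the interval $[y,y+L_0]$ contains some $L\in h\mathbb Z$ such that
$$|\det J_m(L)|\ge L^{-\nu_0}e^{-bL}\quad(0\le m\le n),\qquad e^{\mathrm i\omega L}\ne1\quad(\omega\in\Omega).$$
We call such an $L$ *good*.

*Proof.* (a) Use Jordan coordinates ordered by real part. Entry $r$ of $Z^{-k}g$ has modulus at most $CL^ne^{-a_rkL}\|g\|$. Expand the determinant over permutations $\pi$. The rearrangement inequality gives $\sum_r a_rk_{\pi(r)}\ge\sum_r a_rk_r$.

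(b) Split $(F,G)$ into real blocks, one for each distinct real part. In the expansion of $\det J_m$, the exponent $\sum_r a_r\pi(r)$ equals $b$ exactly when each block receives its own consecutive columns. Otherwise it is at least $b+c$. Hence
$$e^{bL}\det J_m(L)=E_m(L)+O(e^{-cL/2}), \tag{7}$$
where $E_m$ is a nonzero constant times $e^{bL}$ times the product of the diagonal block determinants. The function $E_m$ is a finite sum of terms $\gamma L^je^{\mathrm i\omega L}$ with $\omega$ real, and $|E_m|\le CL^{n^2}$ for $L\ge1$.

We claim that no block determinant vanishes identically. Let $(F',G')$ be a block of order $d$, and suppose that its determinant vanishes at some $L>0$. Then there is a function $f(t)=\eta^\top e^{-tF'}G'$, with $\eta\ne0$ real, and there are $d$ consecutive multiples of $L$ in $[0,nL]$, such that $f$ vanishes at the first $d'$ of them and $f'$ vanishes at the rest. If $d'=0$, replace $f$ by $f'$ and $d'$ by $d$. This is allowed because $F'$ is nonsingular.

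Now $f$ has a zero in $[0,nL]$, and by Rolle's theorem $f'$ has $d-1$ distinct zeros there. Hence each of $f,f',\dots,f^{(d-1)}$ has a zero there. If this happened for arbitrarily small $L$, a limit of the normalized vectors $\eta$ would annihilate $G',F'G',\dots,F'^{\,d-1}G'$. This contradicts reachability and proves the claim.

Consequently $E=\prod_{m}E_m\prod_{\omega\in\Omega}(1-e^{\mathrm i\omega L})$ is a nonzero analytic function of $L$. It has the form $L^j(\Theta(L)+O(1/L))$, where $j\ge0$ and $\Theta$ is a nonzero trigonometric polynomial with real frequencies.

The function $\Theta$ is almost periodic and uniformly continuous. So, for suitable $L_0$ and $h_1$, each interval $[y,y+L_0]$ with $y\ge L_0$ contains a closed subinterval of length $h_1$ on which $|E|\ge c$. There every $|E_m|$ is at least $cL^{-n^3}$, after decreasing $c$. Enlarging $L_0$ and using (7) proves (b). ∎

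**Lemma 5.2 (Exchange).** There is a constant $\nu$ with the following property. Let $L$ be good, let $K\ge L^\nu$, and let all parameters have modulus at most $1/K$. Let $0\le j\le n$ and $w\in\mathbb R^n$, and suppose that
$$\rho_i:=K\|w\|\,e^{L(S_i-S_j)_+}\le1/K\qquad(1\le i\le n).$$
Then $Z^{-j}w$ can be cancelled by an exchange of any prescribed type, in which the altered parameter of pulse $p+i$ moves by at most $\rho_i$.

*Proof.* Let $J(\theta)$ be the Jacobian of $\sum_{i\ge1}Z^{-i}\varphi(\theta_{p+i})$ with respect to the $n$ altered parameters. Consider the box in which all parameters have modulus at most $2/K$. There, column $i$ equals $Z^{-i}g_i$, with $g_i$ within $C/K$ of $G$ or of $-FG$. Multilinearity and Lemma 5.1 give, for $\nu$ large,
$$|\det J(\theta)|\ge\bigl(L^{-\nu_0}-CL^{n^2}/K\bigr)e^{-bL}\ge\tfrac12L^{-\nu_0}e^{-bL}.$$

Replace column $i$ by $Z^{-j}w$, and sort the columns by their powers of $Z^{-1}$. If $j<i$, the powers in positions $j+1,\dots,i$ each decrease by one. The exponent in Lemma 5.1(a) then becomes $b-(S_i-S_j)$. If $j\ge i$, no power decreases. By Cramer's rule, for $\nu$ large,
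$$|(J(\theta)^{-1}Z^{-j}w)_i|\le\rho_i$$
throughout the box.

Now let the altered parameters follow $\dot\theta=-J(\theta)^{-1}Z^{-j}w$ for unit time. Coordinate $i$ has speed at most $\rho_i\le1/K$, so the solution stays in the box. Along it, the sum changes by exactly $-Z^{-j}w$. ∎

### 5.2 Proof of Theorem 3.1 for $\chi=0$

We take $h_0$ small, so that $\Lambda$ is large. Put $K=\Lambda^{\nu+1}$, choose $t_*\in[1,2]$, and choose a good $L$ with
$$\Lambda-10\ln K-HL_0\le HL\le\Lambda-10\ln K. \tag{8}$$
Then $K\ge L^\nu$, $K\ge2n+1$ and $e^{HL}\le K^{-10}q/h$. Select the mode as follows.

| Range | Mode | $\Delta$ |
|---|---|---|
| $q\le K^5$ | location | $h$ |
| $q>K^5,\ h\le K^{-5}$ | mixed | $K^4h/q$ |
| $q>K^5,\ h>K^{-5}$ | value | $1/q$ |

In each case
$$\Delta e^{HL}\le K^{-5}. \tag{9}$$
In mixed mode $\Delta<h$, and we let $m$ be the largest index in $\{0,\dots,n-1\}$ with $\Delta e^{LS_m}\le h$.

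Assume that
$$\|\xi_0\|\le K\Delta/3,\qquad\|w_p\|\le K\Delta/3. \tag{10}$$
This holds for a small ball of initial states and all sufficiently small disturbances. We prove by induction on the steps of Algorithm 1 that all parameters have modulus at most $K^{-2}$.

*Step 2.* By (5) and (6), the vector $w$ is the sum of $w_p$, the change of $\varphi(\theta_p)$ caused by rounding, and, if $p=0$, the vector $\xi_0$. Thus $\|w\|\le K\Delta$. By (9), Lemma 5.2 applies with $j=0$, and the parameter of pulse $p+i$ moves by at most
$$K^2\Delta e^{LS_i}\le K^{-3}.$$
In mixed mode the altered amplitudes have $i\le m$, so they move by at most $K^2h$.

*Step 3.* The vector to be cancelled is $Z^{-m-1}w$ with $\|w\|\le Kh$. Apply Lemma 5.2 with $j=m+1$. Amplitudes move by at most $K^2h\le K^{-3}$. Times are altered only if $m+1<n$, and then $h<\Delta e^{LS_{m+1}}$ by the choice of $m$. They therefore move by at most
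$$K^2he^{L(H-S_{m+1})}\le K^2\Delta e^{HL}\le K^{-3}.$$

Each parameter undergoes at most $2n$ exchanges and one rounding, and a rounding moves it by at most $K^{-5}$. Its modulus is therefore at most $(2n+1)K^{-3}\le K^{-2}$. This closes the induction, and the state is bounded by (6).

*Alphabet.* Location mode uses one amplitude. In mixed mode $|\beta_p|\le K^3h$, which allows at most $2q/K+1\le q$ multiples of $\Delta$. In value mode there are at most $2q/K^2+1\le q$.

*Sparsity.* Consecutive pulses are at least $L-1$ seconds apart. Hence $N$ consecutive samples contain at most $\lceil T/(L-1)\rceil$ pulses. By (8), $H(L-1)\ge\Lambda-C\ln\Lambda$. Lemma 4.1 completes the proof. ∎

### 5.3 Proof of Theorem 3.1 for $\chi=1$

Split (4) into an antistable part $(A_+,G_+,x_+)$ and a part $(A_0,G_0,x_0)$ with eigenvalues on the unit circle. Use Section 5.2 for the first part, with $q-2\ge q/3$ values. This changes $\Lambda$ by at most $\ln3$. The second part will be controlled by rare pulses $\pm\alpha$, using one-bit error feedback as in [11].

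Let $P\ge N$ be $\ell$ times a large prime. Since $L$ is good, distinct eigenvalues of $A_0$ have distinct $P$th powers. Hence $(Y,G_0)$ is reachable, where $Y=A_0^P$. Apply the additional pulses $\mu_j$ at the samples $jP$. These are slot boundaries, so they carry no other pulse. Then $y_j=x_0(jP)$ satisfies
$$y_{j+1}=Y(y_j+G_0\mu_j+d_j),$$
where $d_j$ collects the disturbance and the main pulses. Its bound does not depend on $\alpha$.

We first show that there is a finite expansion
$$G_0=\sum_{i\ge1}c_iY^{-i}G_0,\qquad\sum_i|c_i|\le3/2. \tag{11}$$
The symmetric convex hull $\mathcal C$ of $\{Y^{-i}G_0:i\ge1\}$ is a neighbourhood of $0$. Suppose that a linear functional $\eta$ is bounded by $1$ on $\mathcal C$. Then $i\mapsto\eta^\top Y^{-i}G_0$ is an exponential polynomial with unimodular bases that is bounded for $i\ge1$. Its polynomial coefficients must be constant, so it is almost periodic and $|\eta^\top G_0|\le1$. By separation, $G_0\in\overline{\mathcal C}\subset\frac32\mathcal C$, which is (11).

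Fix a delay $D$, and set $\mu_0=\dots=\mu_{D-1}=0$. The prediction $\hat y_j=Y^Dy_j+\sum_{i=0}^{D-1}Y^{D-i}G_0\mu_{j+i}$ satisfies
$$\hat y_{j+1}=Y(\hat y_j+G_0\mu_{j+D}+Y^Dd_j).$$
Keep tentative real inputs $z_j$, initially zero, and at stage $j$ do the following.

1. Set $\mu_{j+D}=\alpha\operatorname{sign}z_j$, with $\operatorname{sign}0=1$.
2. Subtract $c_i(\mu_{j+D}-z_j)$ from $z_{j+i}$ for each $i\ge1$.
3. Once $d_j$ is known, cancel $Y^Dd_j$ by changing the next $\dim x_0$ tentative inputs. At $j=0$, cancel $\hat y_0$ as well.

This maintains $\hat y_j+\sum_{i\ge0}Y^{-i}G_0z_{j+i}=0$ for $j\ge1$. If $|z_j|\le2\alpha$, then $|\mu_{j+D}-z_j|\le\alpha$. By induction and (11), every tentative input is at most $\frac32\alpha+C'\|Y^D\|$ in modulus, with $C'$ independent of $D$ and $\alpha$. The choice $\alpha=2C'\|Y^D\|$ closes the induction, so $x_0$ is bounded.

Finally, run the controller of Section 5.2 on
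$$x_+'(k)=x_+(k)+\sum_jA_+^{\,k-jP}G_+\mu_j,$$
where the sum is over the pulses already chosen with $jP\ge k$. This vector obeys the antistable dynamics with the main pulses only. The sole addition is a disturbance $A_+^{-DP}G_+\mu_j$ when $\mu_j$ is chosen. Since $\alpha$ grows at most polynomially in $D$, this disturbance is as small as we wish for large $D$. Hence $x_+'$ and $x_+$ are bounded.

We have added two values, and at most one pulse in any $N$ samples. Lemma 4.1 completes the proof. ∎

## 6 Order-Independent Design via Total Positivity

We now prove the upper bound of Theorem 3.2. After deleting stable modes, write $A=e^F$ and $G=A^{-1}B$. The eigenvalues $a_r$ of $F$ are positive and sum to $\varepsilon$. Use the slot model (5) with $h=1$, $\beta_p\equiv0$ and
$$\ell=\Bigl\lfloor\frac{\Lambda-\ln\Lambda-5.5}{\varepsilon}\Bigr\rfloor,\qquad t_*=\lfloor\ell/2\rfloor.$$
Put
$$y=\varepsilon\ell,\qquad W=4(2+y)e^y,\qquad\bar\tau=\frac1{35\varepsilon},\qquad g=FG.$$
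Since $\Lambda\ge10$, we have $2\le y\le\Lambda-2$ and $W\le4e^{-5.5}/\varepsilon$. It follows that
$$\ln W\le2.4\,y,\qquad(eW+1)/2<\bar\tau. \tag{12}$$

Errors will again be cancelled by $n$ later pulses, but these need not be consecutive.

**Lemma 6.1.** There are a set $\mathcal J$ of $n$ positive integers and coefficients $c_j$ such that
$$g=\sum_{j\in\mathcal J}c_jZ^{-j}g,\qquad\sum_{j\in\mathcal J}j^{1/4}|c_j|\le W.$$

*Proof.* Put $z_r=e^{-a_r\ell}$ and
$$f(\zeta)=(1-\zeta)^2\prod_r\frac{1-\zeta/z_r}{1-z_r\zeta}=1+\sum_{j\ge1}f_j\zeta^j.$$
The product is the all-pass sensitivity function of minimum-energy control; see, e.g., [13]. On $|\zeta|=1$ it has modulus $e^y$, and its derivative has modulus $e^y\sum_r(1-z_r^2)/|1-z_r\zeta|^2$. Also $|1-z_r\zeta|\ge\frac12(1+z_r)|1-\zeta|$ there. Therefore
$$|f'(\zeta)|\le e^y\Bigl(4+4\sum_r\tanh\frac{a_r\ell}2\Bigr)\le e^y(4+2y).$$
By the Cauchy–Schwarz inequality and Parseval's identity,
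$$\sum_{j\ge1}j^{1/4}|f_j|\le\Bigl(\sum_jj^{-3/2}\Bigr)^{1/2}\Bigl(\sum_jj^2f_j^2\Bigr)^{1/2}\le W.$$

The Cayley–Hamilton theorem gives $f(Z^{-1})=0$. So $g/W$ lies in the compact convex hull of $0$ and the points $\pm j^{-1/4}Z^{-j}g$. Extend $g/W$ along its ray to the boundary of this hull. By Carathéodory's theorem, the boundary point is a convex combination of at most $n$ of these points. Add further indices with zero coefficients if necessary. ∎

The next lemma shows that this expansion survives displacement of the pulses.

**Lemma 6.2.** Let $|t_j-j\ell|\le\bar\tau$ for $j\in\mathcal J\cup\{0\}$. Then the vectors $e^{-t_jF}g$, $j\in\mathcal J$, form a basis, and
$$e^{-t_0F}g=\sum_{j\in\mathcal J}c_j(t)\,e^{-t_jF}g,\qquad|c_j(t)|\le e\,j^{1/4}|c_j|.$$

*Proof.* Let $V$ denote the Vandermonde product. The Harish-Chandra–Itzykson–Zuber formula [14, 15] states that
$$\det[e^{-a_rt_j}]=\kappa_nV(a)V(t)\,\mathcal I(t),\qquad \mathcal I(t)=\int_{U(n)}\exp\Bigl(-\sum_{r,j}a_r|U_{rj}|^2t_j\Bigr)dU.$$
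Here $dU$ is the Haar probability measure, and $\kappa_n\ne0$ depends only on $n$. Diagonalizing $F$ gives
$$\det[e^{-t_jF}g]_{j\in\mathcal J}=\kappa_n\det[g,Fg,\dots,F^{n-1}g]\,V(t)\,\mathcal I(t).$$
This identity extends to repeated eigenvalues by continuity. The pair $(F,g)$ is reachable, so the determinant is nonzero. Cramer's rule gives
$$c_j(t)=\frac{\mathcal I(t^{(j)})}{\mathcal I(t)}\prod_{i\in\mathcal J\setminus\{j\}}\frac{t_i-t_0}{t_i-t_j}, \tag{13}$$
where $t^{(j)}$ is $(t_i)_{i\in\mathcal J}$ with $t_j$ replaced by $t_0$.

The function $\mathcal I$ is nonincreasing in each argument. Since $\sum_j|U_{rj}|^2=1$, its logarithm is $\varepsilon$-Lipschitz in the maximum norm.

First apply (13) at $t_i=i\ell$ with $j=\min\mathcal J$. It gives $W\ge|c_j|\ge\prod_{i\ne j}(1-1/i)^{-1}$. Hence
$$\sum_{i\in\mathcal J}\frac1i\le1+\ln W.$$
For any $j\in\mathcal J$, splitting the sum at $i=2j$ then gives
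$$\sum_{i\in\mathcal J\setminus\{j\}}\frac1{|i-j|}\le2(1+\ln j)+2(1+\ln W).$$

Now displace the times by at most $\bar\tau$. The ratio of integrals in (13) grows by a factor of at most $e^{2\varepsilon\bar\tau}$. Each numerator grows by a factor of at most $e^{2\bar\tau/(i\ell)}$. Each denominator shrinks in modulus by a factor of at most $e^{4\bar\tau/(|i-j|\ell)}$. Therefore
$$\ln\frac{|c_j(t)|}{|c_j|}\le\frac2{35}+\frac{18+10\ln W+8\ln j}{35y}\le1+\frac14\ln j,$$
where we used (12) and $y\ge2$. ∎

*Proof of the upper bound in Theorem 3.2.* We maintain (6). In slot $p$, put $t_j=j\ell+\tau_{p+j}$. Move $\tau_p$ linearly to a nearest integer, and at the same time let
$$\dot\tau_{p+j}=-c_j(t)\,\dot\tau_p\qquad(j\in\mathcal J).$$
By Lemma 6.2, this leaves the sum in (6) unchanged. As long as all offsets lie in $[-\bar\tau,\bar\tau]$, pulse $p+j$ moves by at most $\frac e2j^{1/4}|c_j|$. A pulse plays the role of each $j\in\mathcal J$ at most once and is rounded once. These moves total at most $(eW+1)/2$.

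At the end of the slot, cancel $w_p$ with the same $n$ pulses, using the differential equation in the proof of Lemma 5.2. For $p=0$, cancel $\xi_0$ as well. The Jacobian is invertible on the compact box of offsets, so these further moves are arbitrarily small when $\xi_0$ and $v$ are small.

By the strict inequality in (12), no offset ever reaches $\pm\bar\tau$. Hence the state is bounded. Consecutive pulses are separated by at least
$$\ell-2\bar\tau\ge(\Lambda-\ln\Lambda-6)/\varepsilon$$
samples. Lemma 4.1 completes the proof. ∎

## 7 Bit-rate and Disturbance Issues

### 7.1 Bit-rate

**Corollary 7.1.** Under the assumptions of Theorem 3.1, packets with at most $s^*(N,q)$ nonzero entries can be indexed by $R$ bits, where
$$HT\le R\ln2\le\Bigl(1+C\frac{\ln\Lambda}{\Lambda}\Bigr)HT+C\Lambda .$$
The lower bound holds for every stabilizing packet code, sparse or not.

*Proof.* The lower bound is Lemma 3.3. By (3), $R\ln2\le s^*\bigl(\Lambda+\ln(eT/s^*)\bigr)+1$. The lower bound of Theorem 3.1 gives $T/s^*\le C\Lambda$. Now insert its upper bound for $s^*$. ∎

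Thus these packets attain the minimum bit-rate asymptotically when $h\to0$ and $T/\Lambda\to\infty$.

The convergence is slow. Take a reachable plant of any order whose unstable poles are real and sum to $1\,\mathrm{s}^{-1}$, and whose other poles are strictly stable. Let $h=1\,\mu\mathrm s$ and $T=5\,\mathrm s$. Theorem 3.2 shows that one pulse of one amplitude per packet suffices, whereas a fixed support would need at least eight locations. The packet is a 23-bit index, and the data-rate limit is about $7.2$ bits.

### 7.2 Disturbances

Our pulses are large compared with the disturbance. The next result shows that, for pulses of fixed amplitude, this cannot be avoided.

Consider the plant (2) on a perfect link. Allow only pulses of unit area, $u(k)\in\{0,\pm1/h\}$, and let $\|v(k)\|\le\sigma h$. Call a rate $r$ *achievable* if some causal controller keeps the state uniformly bounded from some ball of initial states, using at most $rt+O(1)$ pulses in the first $t$ seconds, uniformly over runs. Let $r^*(h,\sigma)$ be the infimum of the achievable rates.

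**Theorem 7.2.** Let $(F,G)$ be reachable, with $H>0$ and no eigenvalue on the imaginary axis. Then, as $h+\sigma\to0$,
$$r^*(h,\sigma)=\frac{(1+o(1))H}{\ln\bigl(1/(h+\sigma)\bigr)}.$$

*Proof.* Let $h'$ be the least positive multiple of $h$ with $h'\ge\sigma$. Then $(h+\sigma)/2\le h'\le h+\sigma$. Run Section 5.2 with $q=1$, placing the pulses on the grid $h'\mathbb Z$ and taking $\Delta=h'$. In (5) we have $\|w_p\|\le C\sigma$, so the disturbance condition in (10) holds. The pulse rate is $1/L$, and (8) gives the upper bound.

For the lower bound, divide time into blocks of $n_h=\lceil1/h\rceil$ samples. We choose the disturbance so that a block containing $m$ pulses has at most $(C/(h+\sigma))^m$ possible effects on the state.

If $\sigma\le h$, take $v=0$. There are at most $(2n_h)^m$ pulse patterns.

If $\sigma>h$, cut the block into $\lceil C_1m/\sigma\rceil$ equal cells. Regard the pulses as impulses, as in (4), and move each to the left end of its cell. This changes the state at the end of the block by a vector $d$ with $\|d\|\le C\sigma/C_1$. During the next block, apply the disturbances $A^{j+1}d/n_h$ for $0\le j<n_h$. They are admissible for a large constant $C_1$, and they reproduce the change exactly. The moved patterns are multisets of $m$ signed cells, so their number is at most
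$$\binom{2\lceil C_1m/\sigma\rceil+m}{m}\le(C/\sigma)^m.$$

Consider $k$ blocks lasting $t\ge k$ seconds, with at most $Q=rt+O(1)$ pulses in total. There are at most $\binom{k+Q}{Q}\le(e(1+t/Q))^Q$ ways to assign pulse counts to the blocks. Up to a bounded error from the last block, the final state is therefore $e^{tF}x(0)$ plus one of at most
$$\Bigl(\frac{C(1+t/Q)}{h+\sigma}\Bigr)^Q$$
vectors. The volume argument of Lemma 3.3 now gives
$$H\le r\ln\frac{C(1+1/r)}{h+\sigma}.$$
Since $r\ln(C(1+1/r))\to0$ as $r\to0$, the lower bound follows. ∎

## 8 Conclusion

We have determined, to first order, the minimum sparsity of finite-alphabet control packets for fast-sampled single-input plants with bounded dropouts. Each nonzero entry offsets about $\ln(q/h)$ nats of instability, which is all that its value and location can carry. The actuator needs no plant model. For real unstable poles and a single amplitude, the bounds do not depend on the plant order.

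Three questions remain open: the exact term of order $\ln\Lambda$, order-independent bounds for complex unstable poles, and the best ultimate bound on the state when both values and locations are used.
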